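# Optimal Quantum–Classical Separation for Continuous Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the quantum advantage for sampling Gibbs states $p\propto e^{-\beta E}$ with $s$-Gevrey potential on the torus $\mathbb T^d$. For barrier amplitude $\alpha$, Olivucci et al. exhibited a class on which the ratio of classical to quantum query complexity is $\tilde\Omega(\alpha^{1/2-1/d})$, provided $s>1$ and $d>2s$. On the same class, with the same gradient oracle, we prove that the quantum complexity is $\tilde\Theta(\sqrt\alpha)$ and the ratio is $\tilde\Theta(\sqrt\alpha)$ in every dimension $d\ge2$. We obtain the same tight separation for analytic potentials ($s=1$), against oracles of any fixed order and unlimited precision. For $s>1$ and fixed $d$, we find both complexities up to logarithms at every Gevrey radius. Finally, on a structured subclass, one quantum query replaces $\Omega(\alpha)$ classical queries.

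## I. Introduction

Query complexity allows a quantum speedup to be proved against every classical algorithm. For sampling on continuous domains such proofs are recent. Quantum samplers for continuous potentials were developed in [2–4], and classical lower bounds for non-log-concave sampling in [5, 6]. Olivucci et al. [1] joined the two lines of work. They study Gibbs states on $\mathbb T^d$ with $s$-Gevrey potential and barrier amplitude $e^{\beta(\max E-\min E)}\le\alpha$. At a suitable Gevrey radius, classical algorithms need $\Omega(\alpha)$ queries, while their quantum algorithm uses $\tilde O(\alpha^{1/2+1/d})$ gradient queries. To our knowledge this is the best separation known for the problem.

That theorem leaves three gaps. The loss $\alpha^{1/d}$ is substantial: the quantum cost is $\alpha^{5/6}$ in three dimensions, and no advantage remains in two. There is no quantum lower bound. Analytic potentials are excluded, since the hard instances must be flat on an open set.

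We close all three gaps. The complexities are $\tilde\Theta(\alpha)$ and $\tilde\Theta(\sqrt\alpha)$ for all $d\ge2$ and $s\ge1$ (Theorem 1). For $s>1$ we also determine them at every radius, and find that gradient queries give at most a polylogarithmic quantum advantage when $d=1$ (Theorem 2). With access to *values* of a Gevrey potential with $s>1$, a quadratic separation follows from quantum rejection sampling [7] and the optimality of search [8]. The new content lies in gradient-only access and in the analytic case.

The upper bound replaces the Witten Laplacian of [1, 4] by a walk on a tree of dyadic boxes. The walker integrates the gradient as it moves, so it always knows the potential at its position. Long arms of the tree are costly but few, and a weighted Poincaré inequality shows that no scale costs more than the scale of the smallest possible well. Recursion over subcubes comes from spatial search [9], walks that carry data from [10], and weighting the starting vertex from electric-network walks [11]. We implement the walk by quantum fast-forwarding [12].

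The lower bounds refine the hide-and-seek argument of [1] in two ways. Against gradient oracles, we roughen the wall of every hiding place, so that its depth is the sum of a long string with small partial sums. We then apply the adversary method [13]. Related hierarchical strings give $n^{1-o(1)}$ lower bounds for bounded-depth Dyck languages [14, 15].

For analytic potentials, we hide the well under a Gaussian trigonometric polynomial. The classical analysis follows adaptive sensing [16]. The quantum analysis needs a new step, because every exact answer depends on every hiding place. As in [17–19], we study the hidden instance in the Fourier domain. There we use Minty's extension theorem for Hölder maps [20] to build a unitary that plants the well and almost commutes with the oracle.

The quadratic limit concerns the full class. Theorem 6 obtains a ratio $\Omega(\alpha)$ on a subclass, by embedding the hidden linear structure problem of [21]. An oracle problem was embedded in continuous optimization for a similar purpose in [22].

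Section II states the results. Section III gives the algorithm, Section IV the lower bounds, and Section V the separations. Technical lemmas are proved in Appendices A and B.

## II. Statement of the Main Result

*Setting.* Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, with uniform probability measure $\mu$. We write $f=-\beta E$, so that $p\propto e^f$. An algorithm has accuracy $\varepsilon$ on a class if its output law is within $\varepsilon$ of $p$ in total variation (TV) for every $f$ in the class. Throughout, $0<\varepsilon\le1/2$.

*Instance class.* For a multi-index $a$, write $|a|=\sum_i a_i$ and $a!=\prod_i a_i!$.

**Definition 1.** For $s\ge1$, $\alpha\ge e$ and $L\ge1$, the class $\mathscr W^s(\alpha,L)$ consists of the smooth $f:\mathbb T^d\to\mathbb R$ with
$$\max f-\min f\le\log\alpha,\qquad \|\partial^af\|_\infty\le\tfrac12(a!)^sL^{|a|}\quad(a\ne0).$$

This is the class $\mathscr W^s(\alpha,\xi,\rho)$ of [1] with radius $\rho=1/L$ and with $\xi=1/2$, the value used in their separation. We set
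$$A=\min\{\alpha,(1+2L)^d\},\qquad \mathcal L=\log(\alpha dL/\varepsilon).$$

*Oracles.* The *full oracle* of order $k$ returns $(\partial^af(x))_{|a|\le k}$. The *derivative oracle* of order $k\ge1$ omits the value $f(x)$. Classical algorithms are randomized and adaptive, and receive exact real numbers.

A quantum algorithm uses the unitary $|x,b\rangle\mapsto|x,b\oplus\text{answer}(x)\rangle$. Here $x$ ranges over a finite set $X\subset\mathbb T^d$, and the answer is rounded to finitely many bits. The algorithm chooses $X$ and the precision, and our lower bounds depend on neither.

We write $N_{\rm cl},N_{\rm q}$ for the worst-case query complexities with the full oracle, and $N^\nabla_{\rm cl},N^\nabla_{\rm q}$ for those with the derivative oracle. We always charge at least one query. All upper bounds use the lowest order, that is, values alone or gradients alone.

*The main result.* For $s>1$, let $\mathscr W^s_{\alpha,d}$ be the class of [1, Theorem 1], which has
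$$L=\Theta\big(d^{1+s}\alpha^{1/d}\log^s\alpha\big)$$
with constants depending only on $s$. For $s=1$, define $\mathscr W^1_{\alpha,d}$ by $L=41\,d\,\alpha^{1/d}\log^2\alpha$.

**Theorem 1 (Optimal separation).** *Let $s\ge1$, $d\ge2$ and $\alpha\ge\alpha_0(s)$. Let the oracle order be arbitrary, possibly infinite, if $s>1$, and fixed and finite if $s=1$. On $\mathscr W^s_{\alpha,d}$,*
$$N_{\rm cl},\,N^\nabla_{\rm cl}=\tilde\Theta(\alpha),\qquad N_{\rm q},\,N^\nabla_{\rm q}=\tilde\Theta(\sqrt\alpha),$$
*where the tilde hides factors polynomial in $d$ and $\log(\alpha/\varepsilon)$. For $s>1$, more precisely,*
$$\frac{N_{\rm cl}}{N^\nabla_{\rm q}}=\Omega\left(\frac{\sqrt\alpha}{d^{2+s}\log^{2s+6}(\alpha d/\varepsilon)}\right),\tag{1}$$
*with a constant depending only on $s$.*

**Theorem 2 (Every radius).** *Fix $s>1$ and $d\ge1$. For all $\alpha\ge3\cdot10^6$, all $L\ge1$ and every oracle order, the complexities on $\mathscr W^s(\alpha,L)$ are as follows, up to powers of $\mathcal L$.*

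| Oracle | Classical | Quantum |
|---|---|---|
| Full | $A$ | $\sqrt A$ |
| Derivative, $d\ge2$ | $L\,A^{1-1/d}$ | $L\,A^{1/2-1/d}$ |
| Derivative, $d=1$ | $L$ | $L$ |

For comparison, the algorithm of [1] uses $\tilde O(L\sqrt\alpha)$ gradient queries.

**Remark 1.** The classical oracle of [1] returns the normalized value $\log p(x)$. Our full-oracle lower bounds for $s>1$ hold for that oracle too. For $s=1$ we prove them for the unnormalized value $f(x)$ only. Finite order is necessary when $s=1$, since one Taylor series determines $f$.

## III. Upper Bound for Gibbs Sampling with Gradient Queries

**Theorem 3.** *For all $s\ge1$ and $d\ge1$, the following hold on $\mathscr W^s(\alpha,L)$, with constants depending only on $s$:*
$$N^\nabla_{\rm q}=O\Big(\big(\sqrt A+dL\,A^{\max\{0,\,1/2-1/d\}}\big)\mathcal L^{s+6}\Big),\qquad N_{\rm q}=O(\sqrt A\,\mathcal L^6),$$
$$N^\nabla_{\rm cl}=O\Big(\big(A+dL\,A^{1-1/d}\big)\mathcal L^{s+2}\Big),\qquad N_{\rm cl}=O(A\,\mathcal L^2).$$

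Smoothness enters only through the next lemma, proved in Appendix A.

**Lemma 1.** *Let $f\in\mathscr W^s(\alpha,L)$.*

*(a) Every measurable set $C$ satisfies $p(C)\le A\,\mu(C)$.*

*(b) If $\|v\|_1\le1/L$ and $\eta\le1/2$, then $f(x+v)-f(x)$ can be computed deterministically to within $\eta$ from $O(\log^s(1/\eta))$ gradient queries.*

### A. The integration tree

Bisect $[0,2\pi)^d$ in $j$ rounds, cycling through the coordinates. This gives $2^j$ congruent *boxes of level $j$*, whose sides $b_i$ satisfy
$$\pi\,2^{-j/d}\le b_i\le4\pi\,2^{-(j+1)/d}.\tag{2}$$
Put $J=\lceil\log_2A\rceil$ and $\eta=\varepsilon/16$. Choose a level beyond $J$ so fine that every $f$ in the class varies by at most $\eta$ on each box. Call these boxes *cells*, and let $K$ be their number.

The root $o$ of the tree is the centre of the cube. For $1\le j\le J$, an *arm of level $j$* joins the centre of each level-$(j-1)$ box to the centre of each of its halves. An arm of level $J+1$ joins the centre of each level-$J$ box to the centre of each cell in it. The cell centres are the leaves. Thus level $j$ has $K_j$ arms, where $K_j=2^j$ for $j\le J$ and $K_{J+1}=K$.

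Divide each arm of level $j$ into
$$\ell_j=\lceil2\pi dL\,2^{-j/d}\rceil$$
equal edges. By (2), each edge has $\ell^1$-length at most $1/L$. Vertices are identified by their address in the tree, even if their positions coincide.

By Lemma 1(b), $O(\mathcal L^s)$ queries give the change of $f$ along an edge, oriented away from the root, to within $\eta/\sum_j\ell_j$. Call this fixed-point number the *increment* of the edge. The *height* $h(v)$ is the sum of the increments from $o$ to $v$. Since the graph is a tree, a walker that adds and subtracts increments always holds exactly $h(v)$, however long it walks. Moreover,
$$|h(v)-(f(v)-f(o))|\le\eta.$$

Let $\tilde p$ choose a leaf $x$ with probability proportional to $e^{h(x)}$, and then a uniform point of its cell. Then $e^{-4\eta}\le\tilde p/p\le e^{4\eta}$, so ${\rm TV}(\tilde p,p)\le\varepsilon/4$.

The normalization is unknown, so we try the leaf weights
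$$w_t(x)=\frac{2^te^{h(x)}}{2\alpha K},\qquad S_t=\sum_xw_t(x),\qquad t=0,\dots,\lceil\log_2(4\alpha^2)\rceil.$$
Since $1/(4\alpha^2)\le S_0\le1$, some stage $t_*$ has $1/2<S_{t_*}\le1$. By Lemma 1(a),
$$S_t\le1\quad\text{and}\quad w_t(x)\le2A/K\qquad\text{for all }t\le t_*.\tag{3}$$

### B. The walk and its spectral gap

Give each edge of level $j$ the conductance $c_e=1/(K_j\ell_j)$, so that every level has total conductance $1$. At stage $t$, give each vertex the mass
$$\omega(v)=2\sum_{e\ni v}c_e+\mathbf 1[v=o]+w_t(v)\,\mathbf 1[v\text{ is a leaf}].$$
For $t\le t_*$, the total mass is $W=4(J+1)+1+S_t\le4J+6$.

The chain $P$ moves from $u$ along an incident edge $e$ with probability $c_e/\omega(u)$, and otherwise stays. It is reversible with stationary law $\bar\omega=\omega/W$. It stays with probability at least $1/2$, so its eigenvalues are nonnegative.

**Lemma 2 (Poincaré inequality on the tree).** *For $t\le t_*$, the spectral gap of $P$ is at least $1/\tau$, where*
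$$\tau=3(J+1)^2\max_{1\le j\le J+1}2^j\ell_j^2.$$

*Proof.* Let $\phi$ be a function on the vertices. For an arm $\mathsf a$, put $\mathcal E_{\mathsf a}=\sum_{uv\in\mathsf a}c_{uv}(\phi(u)-\phi(v))^2$. By the variational formula for the gap, it suffices to show
$$\sum_v\omega(v)(\phi(v)-\phi(o))^2\le\tau\sum_{\mathsf a}\mathcal E_{\mathsf a}.\tag{4}$$

By Cauchy–Schwarz, the squared change of $\phi$ along any part of a level-$j$ arm $\mathsf a$ is at most $K_j\ell_j^2\mathcal E_{\mathsf a}$. Let $\mathcal T_{\mathsf a}$ be the set of vertices whose path from $o$ uses an edge of $\mathsf a$. Each path uses at most $J+1$ arms, so the left side of (4) is at most
$$(J+1)\sum_j\ \sum_{\mathsf a\text{ of level }j}K_j\,\omega(\mathcal T_{\mathsf a})\,\ell_j^2\,\mathcal E_{\mathsf a}.$$

The $K_j$ sets $\mathcal T_{\mathsf a}$ of level $j$ are disjoint, avoid the root, and carry identical conductances. So the conductances contribute at most $4(J+1)/K_j$ to $\omega(\mathcal T_{\mathsf a})$. Each set contains $K/K_j$ leaves, whose weights sum to at most $\min\{1,2A/K_j\}$ by (3). Therefore
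$$K_j\,\omega(\mathcal T_{\mathsf a})\le4(J+1)+\min\{K_j,2A\}\le4(J+1)+2^j\le3(J+1)2^j,$$
which gives (4). ∎

Since $2^{J+1}\le4A$,
$$\sqrt\tau=O\Big(J\big(\sqrt A+dL\,A^{\max\{0,\,1/2-1/d\}}\big)\Big).\tag{5}$$

### C. End-to-end sampling

We use fast-forwarding in the following form. It follows from [12, Lemmas 2 and 3], applied to $O(\tau\log(1/\eta'))$ steps of the chain.

**Proposition 1 ([12]).** *Let $P$ be a finite reversible chain with stationary law $\bar\omega$, nonnegative eigenvalues and gap at least $1/\tau$. Let $V|u\rangle|0\rangle=|u\rangle\sum_v\sqrt{P(u,v)}\,|v\rangle$. There is a circuit with $O(\sqrt\tau\log(1/\eta'))$ controlled uses of $V$ and $V^\dagger$ whose heralded branch is within $\eta'$ of $|\sqrt{\bar\omega}\rangle\langle\sqrt{\bar\omega}|$ in operator norm. This branch is a polynomial in the block $\langle0|V^\dagger\,{\rm SWAP}\,V|0\rangle$.*

Encode a vertex by its address and its height. These determine its transition probabilities. To implement $V$, prepare the superposition of next addresses, compute the increment of the edge taken, write the next height, and uncompute the increment. This costs $O(\mathcal L^s)$ queries. The block in Proposition 1 preserves the span of the correctly labelled vertices, so other labels play no role.

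**Algorithm 1.** For $t=0,\dots,\lceil\log_2(4\alpha^2)\rceil$ in increasing order, repeat the following trial $\lceil2(4J+6)^2\log(4/\varepsilon)\rceil$ times.

1. Prepare the root with height $0$, and apply Proposition 1.
2. On heralded success, measure the vertex.
3. If it is a leaf $x$, accept with probability $w_t(x)/\omega(x)$.

At the first acceptance, output a uniform point of the cell of $x$ and stop. If no trial accepts, output any point.

*Proof of Theorem 3.* Suppose first that the projection is exact for $t\le t_*$. A trial at such a stage accepts $x$ with probability
$$\bar\omega(o)\,\bar\omega(x)\,\frac{w_t(x)}{\omega(x)}=\frac{\omega(o)}{W^2}\,w_t(x).$$
An acceptance at any stage $t\le t_*$ therefore yields exactly $\tilde p$. At stage $t_*$, each trial accepts with probability at least $1/(2(4J+6)^2)$. So the algorithm passes that stage with probability at most $\varepsilon/4$.

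There are $O(\mathcal L^4)$ trials, and the operator error changes the outcome law of each by $O(\eta')$. A choice with $\log(1/\eta')=O(\mathcal L)$ makes the total change at most $\varepsilon/4$. The output is then within $3\varepsilon/4$ of $p$. The algorithm computes $O(\sqrt\tau\,\mathcal L^5)$ increments, and (5) gives the bound on $N^\nabla_{\rm q}$.

Classically, first compute all heights down to level $J$. This takes $\sum_{j\le J}2^j\ell_j=O(A+JdL\,A^{1-1/d})$ increments. A trial picks a uniform leaf $x$, computes its height from $\ell_{J+1}$ further increments, and accepts with probability $\min\{1,Kw_t(x)/(2A)\}$. By (3), for $t\le t_*$ it returns $x$ with probability $w_t(x)/(2A)$. The same argument, with $\lceil4A\log(4/\varepsilon)\rceil$ trials per stage, gives the bound on $N^\nabla_{\rm cl}$.

With a value oracle, take $\ell_j=1$ and obtain each increment from two queries. This gives the other two bounds. ∎

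## IV. Lower Bounds for Gibbs Sampling on a Torus

### A. Hide-and-seek with a random background

Throughout this section, $\lambda=\log\alpha-2$ and $M$ is a power of two with
$$256\le M\le\alpha/10^4.\tag{6}$$
Let $C_1,\dots,C_M$ be the boxes of level $\log_2M$.

A *hard family* consists of distributions $\mathcal D_0,\mathcal D_1,\dots,\mathcal D_M$ over functions $f$. For each $g\ge1$ we require that, with probability at least $0.9$ under $\mathcal D_g$, the function lies in the class and $p(C_g)\ge0.9$. Nothing is required of the null distribution $\mathcal D_0$.

Consider a sampler that makes at most $T$ queries on every input, and let $P_g$ be its output law under $\mathcal D_g$. For a quantum sampler, we purify $\mathcal D_g$ in an *instance register* that controls the oracle, defer all measurements, and write $\Psi_g$ for the joint state.

**Lemma 3.** *A sampler of accuracy $1/2$ satisfies*
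$$\frac1M\sum_{g=1}^M{\rm TV}(P_0,P_g)\ge\frac13.$$
*If it is quantum, then for any contractions $B_g$ on the instance register, its final states satisfy*
$$\frac1M\sum_{g=1}^M|\langle\Psi_g|B_g|\Psi_0\rangle|\le\frac78.$$

*Proof.* We have $P_g(C_g)\ge0.9\cdot0.4=0.36$ and $\sum_gP_0(C_g)=1$, which gives the first claim. The projector $\Pi_g$ onto outputs in $C_g$ commutes with $B_g$. Hence
$$|\langle\Psi_g|B_g|\Psi_0\rangle|\le\|\Pi_g\Psi_0\|+\|(1-\Pi_g)\Psi_g\|\le\sqrt{P_0(C_g)}+0.8.$$
The average is at most $M^{-1/2}+0.8\le7/8$. ∎

### B. The hard instances for $s>1$: rough walls

**Theorem 4.** *For $s>1$ there is a constant $\mathsf C_s\ge1$ with the following property. Assume (6), let $n\ge1$ be a power of two, and suppose*
$$L\ge\mathsf C_s\,d^{1+s}M^{1/d}\,n\log^2(2n)\log\alpha.\tag{7}$$
*Then on $\mathscr W^s(\alpha,L)$, for every oracle order,*
$$N^\nabla_{\rm cl}\ge\frac{nM}4,\qquad N^\nabla_{\rm q}\ge\frac{n\sqrt M}{32},\qquad N_{\rm cl}\ge\frac M4,\qquad N_{\rm q}\ge\frac{\sqrt M}{32}.$$

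We need strings whose partial sums are small but whose total is hard to find.

**Lemma 4.** *Let $n=2^\nu$ and $H=16\nu$. There are finite sets $\mathcal Z_0,\mathcal Z_1\subset\mathbb Z^n$ of equal size such that:*

*(a) Each $z\in\mathcal Z_b$ has sum $b$, and its proper prefix sums have modulus at most $H\nu$. If $n\ge2$, then $|z_i|\le H$ for all $i$.*

*(b) For each $i$, a uniform $z\in\mathcal Z_0$ satisfies $z+e_i\in\mathcal Z_1$ with probability at least $15/16$.*

Fix a nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac34,\infty)$, and satisfies $|\vartheta^{(q)}|\le B^q(q!)^s$ for some $B=B(s)\ge1$. It is obtained by integrating and rescaling the standard Gevrey mollifier [1, Appendix B].

On a box $C$, let $y\in[-1,1]^d$ be the rescaled coordinates, and put
$$u_C=5-6\sum_iy_i^{2d}.$$
Then $u_C\le-1$ on the boundary. The sum has mean $d/(2d+1)<1/2$, so Markov's inequality gives $u_C\ge1$ on at least a quarter of $C$.

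**Lemma 5.** *Let $C$ be a box of level $j$, let $N\ge1$ and $t\in\mathbb R$, and put $c_s=66Be^{s-1}$. On $C$, for all $a\ne0$,*
$$|\partial^a\,\vartheta(Nu_C+t)|\le(a!)^s\big(c_s\,d^{1+s}N\,2^{j/d}\big)^{|a|}.$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 4.*

*Step 1 (construction).* Put $Q=\max\{1,\lceil\lambda H\nu\rceil\}$. For $z=(z^1,\dots,z^M)\in(\mathbb Z^n)^M$, extend each string periodically and define
$$f_z=\frac\lambda Q\sum_{i=1}^{Qn}z^g_i\,\vartheta(Qn\,u_{C_g}-i+1)\qquad\text{on }C_g.$$
This function vanishes near the box boundaries, so it is smooth on the torus.

At each point, at most one summand is not locally constant. We can therefore assign to each $x$ a pair $(g,i)$ with $1\le i\le n$, such that all derivatives of positive order at $x$ depend on $z$ only through $z^g_i$.

Under $\mathcal D_0$, the strings are independent and uniform in $\mathcal Z_0$. Under $\mathcal D_g$, the string $z^g$ is instead uniform in $\mathcal Z_1$.

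*Step 2 (the family is hard).* The values of $f_z$ interpolate the partial sums of the repeated string, scaled by $\lambda/Q$. By Lemma 4(a), under $\mathcal D_g$ we have $|f_z|\le1$ outside $C_g$ and $-1\le f_z\le\lambda+1$ inside. So the range is at most $\log\alpha$. Also $f_z=\lambda$ where $u_{C_g}\ge1$, and hence
$$\frac{1-p(C_g)}{p(C_g)}\le\frac{4eM}{e^\lambda}=\frac{4e^3M}\alpha<0.1.$$

The coefficients $\lambda|z^g_i|/Q$ are at most $1$ if $n\ge2$. If $n=1$, they are at most $\lambda$ and $Q=1$. By Lemma 5, $f_z\in\mathscr W^s(\alpha,L)$ once $L\ge2c_sd^{1+s}M^{1/d}\max\{Qn,\lambda\}$. This follows from (7) for large enough $\mathsf C_s$.

*Step 3 (classical bound).* Draw $z$ from $\mathcal D_0$ and add $1$ to the entry $(g,i)$. By Lemma 4(b), the result is within $1/16$ of $\mathcal D_g$ in total variation. The run changes only if the original run queries a point assigned to $(g,i)$. Averaging over $(g,i)$ and using Lemma 3 gives
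$$\frac13\le\frac1{16}+\frac T{nM}.$$
Thus $T\ge nM/4$.

*Step 4 (quantum bound).* On the instance register $\ell^2((\mathbb Z^n)^M)$, let $U_{g,i}$ add $1$ to the entry $(g,i)$. Put
$$B_g=\frac1n\sum_iU_{g,i},\qquad \Phi=\frac1M\sum_g\langle\Psi_g|B_g|\Psi_0\rangle.$$
Initially $\Phi\ge15/16$ by Lemma 4(b). At the end $|\Phi|\le7/8$ by Lemma 3. Only queries change $\Phi$.

Let $\Pi_{g,i}$ project onto the query points assigned to $(g,i)$. On all other points the oracle commutes with $U_{g,i}$. One query therefore changes $\Phi$ by at most
$$\frac2{nM}\sum_{g,i}\|\Pi_{g,i}\Psi_g\|\,\|\Pi_{g,i}\Psi_0\|\le\frac2{nM}\sum_g\Big(\sum_i\|\Pi_{g,i}\Psi_0\|^2\Big)^{1/2}\le\frac2{n\sqrt M}.$$
Thus $T\ge n\sqrt M/32$.

*Step 5 (full oracle).* Condition (7) also holds for $n=1$. In that case the value $f_z(x)$ itself depends on a single entry, so Steps 3 and 4 apply to the full oracle. The $M$ planted instances share one partition function, so normalizing the values only subtracts a known constant. ∎

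### C. The hard instances for $s=1$: Gaussian trigonometric polynomials

**Theorem 5.** *Assume (6) and $L\ge41\,d\,M^{1/d}\log^2\alpha$. For the full oracle of finite order $k$, put $r=\binom{d+k}k$. Then on $\mathscr W^1(\alpha,L)$, with absolute constants,*
$$N_{\rm cl}=\Omega\left(\frac M{r\log^3\alpha}\right),\qquad N_{\rm q}=\Omega\left(\sqrt{\frac M{(d+r)\log^3\alpha\,\log(d\alpha)}}\right).$$

The instances are built on a smoothed partition into boxes, constructed in Appendix B. Put
$$m=\lceil40\,d\,M^{1/d}\log\alpha\rceil,\qquad\Lambda=\lambda\sqrt{2\log\alpha}.$$

**Lemma 6.** *There are real trigonometric polynomials $\chi_1,\dots,\chi_M$, of degree at most $m$ in each variable, with the following property. The functions*
$$f_\theta=\frac1{\sqrt{2\log\alpha}}\sum_g\theta_g\chi_g,\qquad\theta\in\mathbb R^M,$$
*form a hard family for $\mathscr W^1(\alpha,L)$ when $\theta\sim N(0,I)$ under $\mathcal D_0$ and $\theta\sim N(\Lambda e_g,I)$ under $\mathcal D_g$.*

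The answer at $x$ depends only on the projection of $\theta$ onto
$$V_x={\rm span}\{(\partial^a\chi_g(x))_{g=1}^M:|a|\le k\}\subset\mathbb R^M,\qquad\dim V_x\le r.$$

The dimension bound is enough for the classical argument. It cannot be enough for the quantum one, since a single query to a superposition of arbitrary linear functionals reveals $\theta$. We use the further fact that the subspaces $V_x$ form an algebraic family with few parameters. This yields a map that fixes a typical Gaussian vector but varies little along every $V_x$.

**Lemma 7.** *Let $X\subset\mathbb T^d$ be finite and put $\kappa=16(2d+r)\log\big(24eM^2(dm+1)\big)$. There is a Borel map $R:\mathbb R^M\to\mathbb R^M$ such that:*

*(a) $R(y)=y$ with probability at least $63/64$ for $y\sim N(0,I/4)$.*

*(b) $\|R(y)-R(y')\|^2\le\kappa$ whenever $y-y'\in V_x$ for some $x\in X$.*

The proof is in Appendix B. Note that $\kappa$ does not depend on $X$.

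*Proof of Theorem 5.*

*Step 1 (classical bound).* Fix the random seed. Orthonormalize the queried functionals in order, discarding dependent ones. The transcript is then equivalent to at most $rT$ numbers $\langle v_j,\theta\rangle$, where the $v_j$ are orthonormal and each is determined by the earlier numbers.

Given the past, the $j$-th number is $N(0,1)$ under $\mathcal D_0$ and $N(\Lambda\langle v_j,e_g\rangle,1)$ under $\mathcal D_g$. Apply the chain rule for relative entropy, average over the seed, and use data processing:
$$\sum_g{\rm KL}(P_0\|P_g)\le\frac{\Lambda^2}2\,\mathbb E_0\sum_j\sum_g\langle v_j,e_g\rangle^2\le\frac{\Lambda^2rT}2.$$
Pinsker's inequality and Lemma 3 give $1/9\le\Lambda^2rT/(4M)$. The claim follows from $\Lambda^2\le2\log^3\alpha$.

*Step 2 (planting the well).* The instance register is $L^2(\mathbb R^M)$, initialized to the square root of the Gaussian density. Let $Y=-i\nabla_\theta$ be the vector of momentum operators. Initially $\Psi_g=e^{-i\Lambda Y_g}\Psi_0$, and $Y$ has law $N(0,I/4)$ in $\Psi_0$.

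Apply Lemma 7 to the algorithm's set of query points, and define
$$B_g=e^{-i\Lambda R_g(Y)},\qquad\Gamma=\Big(\frac1M\sum_g\|B_g\Psi_0-\Psi_g\|^2\Big)^{1/2}.$$
By Lemma 7(a), initially $\Gamma\le2\sqrt{1/64}=1/4$. The $B_g$ are unitary, so Lemma 3 gives $\Gamma^2\ge2-2\cdot\frac78$ at the end, that is, $\Gamma\ge1/2$. Only queries change $\Gamma$.

*Step 3 (one query).* Write the oracle as $O=\sum_x|x\rangle\langle x|\otimes O_x$, and let $\Pi_x^\perp$ be the projection of $\mathbb R^M$ onto $V_x^\perp$. Whatever the rounding, $O_x$ commutes with translations of $\theta$ along $V_x^\perp$. It therefore commutes with every bounded Borel function of $\Pi_x^\perp Y$. Hence $O$ commutes with
$$B'_g=\sum_x|x\rangle\langle x|\otimes e^{-i\Lambda R_g(\Pi_x^\perp Y)}.$$

Put $D_g=B_g-B'_g$. All the $D_g$ are multiplication operators in the variables $(x,y)$, so Lemma 7(b) gives
$$\Big\|\sum_gD_g^\dagger D_g\Big\|\le\Lambda^2\sup_{x,y}\|R(y)-R(\Pi_x^\perp y)\|^2\le\Lambda^2\kappa.$$
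Now
$$B_gO\Psi_0-O\Psi_g=O(B_g\Psi_0-\Psi_g)+D_gO\Psi_0-OD_g\Psi_0.$$
By the triangle inequality, a query increases $\Gamma$ by at most $2\Lambda\sqrt{\kappa/M}$. Thus $T\ge\sqrt M/(8\Lambda\sqrt\kappa)$. Since $\kappa=O((d+r)\log(d\alpha))$, the claim follows. ∎

## V. Quantum–Classical Separation

### A. Proof of the separation theorems

*Proof of Theorem 1.* On $\mathscr W^s_{\alpha,d}$ we have $A\le\alpha$ and $\mathcal L=O(\log(\alpha d/\varepsilon))$. Also $L\alpha^{-1/d}$ is polynomial in $d$ and $\log\alpha$. Since $d\ge2$, Theorem 3 gives all four upper bounds. For $s>1$ it gives
$$N^\nabla_{\rm q}=O\big(d^{2+s}\sqrt\alpha\,\log^{2s+6}(\alpha d/\varepsilon)\big).$$

Let $M=\Theta(\alpha)$ be the largest power of two satisfying (6). If $s>1$, condition (7) holds with $n=1$ once $\log^{s-1}\alpha$ exceeds a constant depending on $s$. Theorem 4 then gives $N_{\rm cl}=\Omega(\alpha)$ and $N_{\rm q}=\Omega(\sqrt\alpha)$, and (1) follows. If $s=1$, use Theorem 5, noting that $r\le(d+1)^k$. Lower bounds for the full oracle also hold for the derivative oracle. ∎

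*Proof of Theorem 2.* The upper bounds follow from Theorem 3 and $A^{1/d}\le3L$. For the lower bounds, put
$$L'=\frac L{\mathsf C_s\,d^{1+s}\log^2(2L)\log\alpha}.$$
If $(L')^d<256$, every entry of the table is polylogarithmic and there is nothing to prove.

Otherwise, let $M$ be the largest power of two not exceeding $\min\{\alpha/10^4,(L')^d\}$. Let $n$ be the largest power of two not exceeding $L'M^{-1/d}$. Then (6) and (7) hold, with $M=\tilde\Theta(A)$ and $n=\tilde\Theta(LA^{-1/d})$. Theorem 4 gives the first two rows. For the last row, take $M=256$ and choose $n$ by the same rule, so that $n=\tilde\Theta(L)$. ∎

### B. The largest separation on a subclass

By Theorem 3, no subclass of $\mathscr W^s(\alpha,L)$ can have a ratio $N_{\rm cl}/N_{\rm q}^\nabla$ above $\tilde O(\alpha)$. This ceiling is attained up to logarithms.

**Theorem 6.** *Let $s>1$, $\alpha\ge3\cdot10^6$ and $L\ge2c_sd^{1+s}\alpha^{5/d}\log\alpha$. For every $\varepsilon$, some subclass of $\mathscr W^s(\alpha,L)$ has $N^\nabla_{\rm q}=1$ and $N_{\rm cl}=\Omega(\alpha)$, for every oracle order.*

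In the regime $\log\alpha=\Theta(d)$ considered in [1], this subclass lies inside $\mathscr W^s_{\alpha,d}$ for large $d$.

*Proof.* Take the largest $M$ allowed by (6), and put $q=M^2$. Cut $C_1$ into its $q^2$ boxes $C_{a,b}$ of level $5\log_2M$, indexed by $a,b\in\mathbb F_q$. Fix a map $g:\mathbb F_q\to\{M/2+1,\dots,M\}$ with fibres of equal size. For $\gamma\in\mathbb F_q$ and a balanced function $\varphi:\mathbb F_q\to\{0,1\}$, define
$$f=\lambda\,\vartheta(u_{C_{g(\gamma)}})+\frac\varepsilon4\sum_{a,b}\varphi(b+\gamma a)\,\vartheta(u_{C_{a,b}}),$$
where each term is zero outside its box. By Lemma 5, these functions lie in the class. They share one partition function, and $p(C_{g(\gamma)})\ge0.9$ as in the proof of Theorem 4.

*Step 1 (quantum algorithm).* At a fixed point on the wall of $C_{a,b}$, the gradient determines the bit $\varphi(b+\gamma a)$. One query with phase kickback therefore prepares
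$$\frac1q\sum_{a,b}(-1)^{\varphi(b+\gamma a)}|a,b\rangle.$$
Apply the Fourier transform with characters $(-1)^{{\rm tr}(a'a+b'b)}$, and measure. Substituting $b=c+\gamma a$ shows that the outcome satisfies $a'=\gamma b'$. Also $b'\ne0$, because $\varphi$ is balanced. So we learn $\gamma$ with certainty. The Gibbs state of the first term of $f$ is now known, and it is within $\varepsilon/4$ of $p$.

*Step 2 (classical bound).* Draw $\gamma$ and $\varphi$ uniformly, and assume $T\le M$. Generate $\varphi$ by assigning the successive bits of a random balanced string to its arguments in order of first use. Define a null run that assigns these bits to the successive new boxes $C_{a,b}$, and that sees $f=0$ outside $C_1$. The null run is independent of $\gamma$.

The two runs agree unless the null run visits $C_{g(\gamma)}$, or visits two distinct boxes with the same $b+\gamma a$. A given pair of boxes collides with probability at most $1/q$. Counting also the output point,
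$$0.4\le\Pr[\text{output}\in C_{g(\gamma)}]\le\frac{2(T+1)}M+\frac{T^2}{2M^2}.$$
This forces $T\ge M/6$. ∎

## Appendix A: Details of the Upper Bound Results

*Proof of Lemma 1.* (a) The density $dp/d\mu$ has mean $1$ and its extreme values have ratio at most $\alpha$, so it is at most $\alpha$. If $x^*$ maximizes $f$, then $f(x)\ge f(x^*)-\frac L2\|x-x^*\|_1$. Hence
$$\int e^{f-f(x^*)}d\mu\ge\left(\frac{1-e^{-\pi L/2}}{\pi L/2}\right)^d\ge(1+\pi L/2)^{-d}.$$
So the density is also at most $(1+2L)^d$.

(b) Put $F(t)=f(x+tv)$. Since $a!\le q!$ when $|a|=q$, for $q\ge1$ we have
$$|F^{(q)}|\le\sum_{|a|=q}\frac{q!}{a!}\,|v^a|\,(q!)^sL^q=(q!)^s(L\|v\|_1)^q\le(q!)^s.$$
Take $q=\lceil\log_2(2/\eta)\rceil$, and split $[0,1]$ into $n=\lceil2^{s+1}q^{s-1}\rceil$ equal intervals. On each interval, interpolate $F'=v\cdot\nabla f$ at $q$ distinct nodes. The interpolation error is at most
$$\frac{((q+1)!)^s}{q!\,n^q}\le\left(\frac{2^sq^{s-1}}n\right)^q\le2^{-q}\le\frac\eta2.$$
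Integrating the interpolant gives $F(1)-F(0)$ to within $\eta/2$, using $qn=O(q^s)$ queries. Sufficiently fine rounding adds at most $\eta/2$. ∎

## Appendix B: Details of the Lower Bound Results

### 1. Strings with small partial sums

*Proof of Lemma 4.* For $n=1$, take $\mathcal Z_b=\{(b)\}$. Now let $n\ge2$. Write $z(I)$ for the sum of $z$ over an interval $I$. For a dyadic interval with halves $I_1,I_2$, put $\delta_I=z(I_1)-z(I_2)$. Let $\mathcal Z_b$ consist of the integer strings of sum $b$ with $-H<\delta_I\le H$ for all such $I$.

These strings can be generated from the top down. Given $z(I)$, the difference $\delta_I$ may be any of the $H$ integers in $(-H,H]$ with the parity of $z(I)$. The halves then have sums $(z(I)\pm\delta_I)/2$. So both sets have $H^{n-1}$ elements, and by induction every dyadic sum has modulus at most $H$. A proper prefix is a disjoint union of at most $\nu$ dyadic intervals, which proves (a).

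Adding $e_i$ raises the total by $1$. It changes $\delta_I$ only for the $\nu$ intervals containing $i$, in each case by $\pm1$ with a sign fixed by $i$ and $I$. The new difference leaves $(-H,H]$ for just one value of $\delta_I$, and that value has probability at most $1/H$. The failure probability is thus at most $\nu/H=1/16$, which proves (b). ∎

### 2. Gevrey estimate for the walls

*Proof of Lemma 5.* Fix $x_0\in C$, put $q=|a|$, and define $\varrho$ by
$$1/\varrho=66\,B\,q^{s-1}Nd^2\,2^{j/d}.$$
On the complex polydisc of radius $\varrho$ about $x_0$, inequality (2) shows that each $y_i$ changes by at most $\varrho\,2^{j/d}\le1/(2d)$. So $y_i^{2d}$ changes by at most $2ed\,\varrho\,2^{j/d}$, and
$$N|u_C(x)-u_C(x_0)|\le12e\,Nd^2\varrho\,2^{j/d}\le\frac1{2Bq^{s-1}}.$$

The derivative $\partial^a$ at $x_0$ is unchanged if we replace $\vartheta$ by its Taylor polynomial of degree $q$ at $Nu_C(x_0)+t$ and drop the constant term. The coefficient of degree $i\le q$ has modulus at most $B^i(i!)^{s-1}\le(Bq^{s-1})^i$. The resulting polynomial in $x$ is therefore bounded by $\sum_{i\ge1}2^{-i}=1$ on the polydisc.

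Cauchy's estimate bounds the derivative by $a!\,\varrho^{-q}$. The claim follows from $q^q\le e^qq!\le(ed)^qa!$. ∎

### 3. The analytic hard family

*Proof of Lemma 6.* The Fejér–Korovkin kernel is the probability density on $[-\pi,\pi]$ proportional to
$$\Big|\sum_{j=0}^m\sin\frac{(j+1)\pi}{m+2}\,e^{ijt}\Big|^2.$$
It has degree $m$ and satisfies $\mathbb E\cos t=\cos\frac\pi{m+2}$. Hence
$$\mathbb E|t|\le\pi\sqrt{\mathbb E\sin^2(t/2)}=\pi\sin\frac\pi{2m+4}\le\frac{\pi^2}{2m}.$$

Let $\chi_g$ be the convolution of the indicator of $C_g$ with the $d$-fold product of this kernel. Then $\chi_g\ge0$, $\sum_g\chi_g=1$ and $\int\chi_g\,d\mu=1/M$. Put
$$\delta=M\int_{C_g}(1-\chi_g)\,d\mu=M\int_{\mathbb T^d\setminus C_g}\chi_g\,d\mu.$$
This is the probability that a uniform point of $C_g$ leaves the box when displaced by the kernel. By (2),
$$\delta\le\sum_i\frac{\mathbb E|t|}{b_i}\le\frac{\pi dM^{1/d}}{2m}\le\frac1{25\log\alpha}.$$

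Under $\mathcal D_g$, with probability at least $1-2M/\alpha>0.9$, all coordinates of $\theta-\Lambda e_g$ have modulus at most $\sqrt{2\log\alpha}$. On this event $|f_\theta-\lambda\chi_g|\le1$, so $f_\theta$ has range at most $\log\alpha$. Bernstein's inequality, applied after centring $f_\theta$, gives for $a\ne0$
$$\|\partial^af_\theta\|_\infty\le\tfrac12m^{|a|}\log\alpha\le\tfrac12L^{|a|}.$$
Thus $f_\theta\in\mathscr W^1(\alpha,L)$.

By Jensen's inequality,
$$\int_{C_g}e^{f_\theta}d\mu\ge M^{-1}e^{\lambda(1-\delta)-1}\ge M^{-1}e^{\lambda-2}.$$
By convexity, $e^{\lambda\chi_g}\le1+e^\lambda\chi_g$, so the integral over the complement is at most $e(1+e^\lambda\delta/M)$. By (6), the ratio of the second integral to the first is at most $e^5M/\alpha+e^3\delta<0.1$. Hence $p(C_g)\ge0.9$. ∎

### 4. A map that varies little along every query subspace

We use Warren's bound [23] in the form given in [24]. If $q\ge u$, then $q$ real polynomials of degree at most $\Delta$ in $u$ variables realize at most $(8e\Delta q/u)^u$ sign vectors in $\{-,0,+\}^q$. In particular, the number is at most $(8e\Delta q)^u$ for all $q,u,\Delta\ge1$, since it is at most $3^u$ when $q<u$.

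*Proof of Lemma 7.* Put $D=\kappa/16$ and $\Sigma_0=\{0\}$. For $j\ge1$, let $\Sigma_j$ be the union of the subspaces $V_{x_1}+\dots+V_{x_j}$ over $x_1,\dots,x_j\in X$.

*Step 1 (small nets).* A point of $\Sigma_j$ is specified by the sines and cosines of the coordinates of $x_1,\dots,x_j$, together with $jr$ coefficients. Its coordinates are polynomials of degree at most $dm+1$ in these $j(2d+r)$ variables.

Compare each coordinate with each threshold $i/M$, for integers $|i|\le M$. This gives at most $3M^2$ polynomials, and hence at most $e^{jD}$ sign vectors. Two points of the unit ball with the same sign vector differ by at most $1/M$ in each coordinate. So the unit vectors of $\Sigma_j$ contain an $M^{-1/2}$-net $\mathcal N_j$ of size at most $e^{jD}$.

*Step 2 (the typical set).* Define
$$\mathcal G=\big\{y:\ \|y\|\le\sqrt M,\ \ \langle v,y\rangle\le\sqrt{jD}\ \text{ for all }1\le j\le M,\ v\in\mathcal N_j\big\}.$$
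For $y\sim N(0,I/4)$, Chebyshev's inequality and the Gaussian tail bound give
$$\Pr[y\notin\mathcal G]\le\frac2{9M}+\sum_{j\ge1}e^{jD}e^{-2jD}\le\frac1{64}.$$
The set $\Sigma_j$ is symmetric. So for $y\in\mathcal G$ and any unit $v\in\Sigma_j$ with $j\le M$,
$$|\langle v,y\rangle|\le\sqrt{jD}+1\le2\sqrt{jD}.\tag{B1}$$

Let $\mathsf d(y,y')$ be the least $j<M$ with $y-y'\in\Sigma_j$, or $M$ if there is none. This is a metric, because $\Sigma_i+\Sigma_j=\Sigma_{i+j}$. We claim that
$$\|y-y'\|^2\le\kappa\,\mathsf d(y,y')\qquad(y,y'\in\mathcal G).\tag{B2}$$
If $0<\mathsf d(y,y')<M$, apply (B1) to both points with $v=(y-y')/\|y-y'\|$. If $\mathsf d(y,y')=M$, use $\|y-y'\|^2\le4M$.

*Step 3 (extension).* By (B2), the identity on $\mathcal G$ is $\frac12$-Hölder from $\mathsf d$ to the Euclidean norm. Minty's theorem [20] extends such maps to the whole space. We give an explicit extension, to ensure measurability. Put
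$$F_y(z)=\sup_{\sigma\in\mathcal G}\big(\|z-\sigma\|^2-\kappa\,\mathsf d(y,\sigma)\big).$$
The function $F_y(z)-\|z\|^2$ is finite and convex in $z$. So $F_y$ has a unique minimizer $R(y)$, and
$$F_y(z)\ge F_y(R(y))+\|z-R(y)\|^2.\tag{B3}$$
Since $X$ and the nets are finite, $R$ is semialgebraic and hence Borel.

If $y\in\mathcal G$, then $F_y(y)\le0$ by (B2), while $F_y(z)\ge\|z-y\|^2$. Thus $R(y)=y$, which proves (a).

If $y-y'\in V_x$, then $\mathsf d(y,y')\le1$, so $|F_y-F_{y'}|\le\kappa$ everywhere. Add (B3) for $y$ at $z=R(y')$ to (B3) for $y'$ at $z=R(y)$. This gives $2\|R(y)-R(y')\|^2\le2\kappa$, which proves (b). ∎
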